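# Eliminating Unlabeled Vertices from Hypergraphs: A Polynomial-Factor Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised learning on a normal graph, all unlabeled vertices can be eliminated before the labels are known: a graph on the $k$ labeled vertices gives the same optimal value for every labeling. We show that the hypergraph convex program of Zhang, Hu, Tang and Chan admits no comparable reduction. There is a constant $c>0$ such that, for large $k$ and $1+k^{-1/2}\le\alpha\le k^{c}$, any data structure that estimates the optimal value within a factor $\alpha$ needs $\exp(\Omega(\log^2k/\log\alpha))$ bits in the worst case. Thus a constant factor requires size $k^{\Omega(\log k)}$, and polynomial size forces a factor $k^{\Omega(1)}$. The hard hypergraphs are undirected and have unit weights. Their edges are large, but every edge contains exactly one labeled vertex, and every unlabeled vertex lies in at most two edges. For $\alpha\ge2$, the same trade-off holds for terminal minimum cuts in hypergraphs, directed graphs and vertex-capacitated graphs.

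## 1. Introduction

A hypergraph describes a dataset by listing groups of examples that ought to receive similar labels. Hein et al. (2013) proposed to charge each group for the spread of the values in it. Zhang et al. (2017) studied the resulting program with hard constraints. Given a hypergraph $H=(V,E,w)$, a set $L$ of $k$ labeled vertices and a labeling $x\in\{-1,+1\}^L$, it reads

$$
\begin{aligned}
\mathrm{val}_H(x):=\min\quad&\Phi(f):=\frac12\sum_{e\in E}w_e\Big(\max_{v\in e}f_v-\min_{v\in e}f_v\Big)^2\\
\text{subject to}\quad&f\in[-1,1]^V,\qquad f_L=x .
\end{aligned}\tag{CP}
$$

They showed that the optimum is determined by the labeled vertices and certain *pinned* vertices, while every other vertex ranges over a *confidence interval*. They also gave a subgradient method suited to hypergraphs with many vertices and large edges. Their experiments on undirected hypergraphs use up to 37877 vertices and at most 200 labels.

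When $|V|\gg k$, one would like the size of the program to depend on $k$ alone. For normal graphs this is classical. The optimal solution is harmonic (Zhu et al., 2003), and a Schur complement removes all unlabeled vertices without changing the optimal value of any labeling (Dörfler & Bullo, 2013). Within a factor $1+\epsilon$, only $O(k/\epsilon^2)$ edges are needed (Batson et al., 2012).

In this paper, we ask whether (CP) can be reduced in the same way. We allow the replacement to be an arbitrary data structure, and we allow a large multiplicative error.

**Earlier Work.** The number of *edges* of a hypergraph can be made nearly linear in $|V|$ while approximately preserving $\Phi$ (Jambulapati et al., 2023; Lee, 2023), improving on Soma & Yoshida (2019). The space lower bound of Kapralov et al. (2021) for that problem is at most quadratic in the number of vertices. Yoshida (2026) solves hypergraph Laplacian systems in time almost linear in the size of the whole hypergraph. None of these results removes vertices.

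Vertex removal has been studied mainly for cuts, where the labeled vertices are called terminals. Preserving terminal cuts exactly can require size $2^{\Omega(k)}$ (Krauthgamer & Rika, 2013; Karpov et al., 2017). Lower bounds for approximate sparsifiers obtained by contraction appear in (Chen & Tan, 2024; Chen et al., 2026). For undirected edge-capacitated graphs, however, a graph on the terminals alone achieves a factor $O(\log k/\log\log k)$ (Moitra, 2009). Small exact sparsifiers also exist for vertex cuts when all vertices, including terminals, have unit capacity (Kratsch & Wahlström, 2012), and for hypergraph cuts of bounded value (Jiang et al., 2022).

The closest polynomial-factor lower bound is due to Balcan & Harvey (2011): polynomial-size sketches of general matroid rank functions lose a factor $\tilde\Omega(k^{1/3})$. Their matroids are defined abstractly. We know of no earlier bound that rules out a factor $k^{o(1)}$ at every polynomial size, either for (CP) or for terminal cuts in hypergraphs or directed graphs.

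**Example.** Take labeled vertices $a,b,o$, unlabeled vertices $y,z$, and unit-weight edges $\{a,y\}$, $\{b,z\}$ and $\{y,z,o\}$. Let $o$ have label $-1$.

If $a$ is labeled $+1$ and $b$ is labeled $-1$, then $f_y=0$, $f_z=-1$ and the value is $1$. The edge at $b$ has no effect at all. If both are labeled $+1$, then $f_y=f_z=\frac13$ and the value is $\frac43$ rather than $2$, because $a$ and $b$ share the third edge. Our construction uses these two effects: a negative label switches its edges off, and the value measures how much the positive labels share.

**Our Contributions.** The results and the plan of the paper are as follows. Throughout, $k$ is sufficiently large and $c>0$ is a small absolute constant.

**1. A Family of Hard Hypergraphs.** For $1+k^{-1/2}\le\alpha\le k^c$, we construct in Section 3 a set of $\exp(\Omega(\log^2k/\log\alpha))$ labelings whose values can be made high or low independently, with a gap larger than $\alpha$.

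**2. Lower Bounds for Eliminating Vertices.** In Section 4, we deduce the space lower bound stated in the abstract. In particular, for every fixed $C\ge1$, sketches of $k^C$ bits lose a factor $k^{\Omega(1/C)}$, already on hypergraphs of size polynomial in $k$. A bound of the same form holds for the number of vertices of an approximating undirected hypergraph with arbitrary real weights.

**3. Cuts and Directed Graphs.** Section 4.3 extends the space bound to the potential on directed normal graphs and, for $\alpha\ge2$, to three kinds of terminal cuts. Hence Moitra's logarithmic factor has no analogue for hypergraphs, directed graphs or vertex capacities, even with an arbitrary data structure of polynomial size.

Section 5 recalls why a factor $O(\sqrt k)$ is achievable. A polynomial factor is therefore the right order of loss at polynomial size. We do not determine its exponent.

## 2. Preliminaries

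Unless stated otherwise, hypergraphs are undirected and $L=\{0,1,\dots,k-1\}$. We write $\Delta_e(f):=\max_{v\in e}f_v-\min_{v\in e}f_v$. The confidence interval $[m_v,M_v]$ is the set of values that $v$ takes in optimal solutions of (CP).

Let $\mathrm{cut}_H(x)$ be the least total weight of edges containing both signs, over all $f\in\{-1,+1\}^V$ with $f_L=x$. Such vectors are feasible for (CP), so
$$\mathrm{val}_H(x)\le2\,\mathrm{cut}_H(x).\tag{1}$$

**Sketches.** An *$\alpha$-sketch* with $b$ bits for a class of hypergraphs consists of an encoder and a decoder, which may share random bits and use unlimited time. The encoder maps $H$ to a string of $b$ bits. Given this string and any one labeling $x$, the decoder must return a number in $[\mathrm{val}_H(x),\alpha\,\mathrm{val}_H(x)]$ with probability at least $\frac23$. Sketches for cuts are defined in the same way.

**Small Edges.** If all edges have at most $r$ vertices, then replacing each edge by a clique changes $\Phi$ by a factor of at most $r^2$, and a Schur complement can then be taken. A polynomial-factor lower bound therefore has to use large edges.

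**Two-Sided Hypergraphs.** Let $G$ be a bipartite graph in which every left node has an *owner* in $\{1,\dots,k-1\}$ and every right node has owner $0$. We call the edges of $G$ *links*. The *two-sided hypergraph* of $G$ has one unit-weight edge for each node $e$ of $G$, also denoted $e$. It contains

- the owner of $e$, which is its only labeled vertex;
- one unlabeled vertex for each link at $e$, shared with the edge at the other end of that link;
- a private unlabeled vertex $v_e$.

Consider a labeling $x$ with $x_0=-1$. A left node is *on* if its owner is labeled $+1$. A *cover* assigns $\ell_e\in[0,1]$ to every node so that $\ell_e+\ell_{e'}\ge1$ for every link $ee'$ whose left end is on. Its *cost* is $\sum_e\ell_e^2$.

**Lemma 2.1 (Values are Cover Costs)** *Let $H$ be two-sided and $x_0=-1$. Then $\mathrm{val}_H(x)$ is twice the least cost of a cover, and $\mathrm{cut}_H(x)$ is the least cost of a $\{0,1\}$-valued cover. Moreover, $\mathrm{val}_H(x)=\frac12\sum_e(M_{v_e}-m_{v_e})^2$.*

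**Proof:** Given a feasible $f$, put $\ell_e=\Delta_e(f)/2$. Let $v$ be the vertex of a link $ee'$ with $e$ on. Then $\Delta_e(f)\ge1-f_v$ and $\Delta_{e'}(f)\ge1+f_v$. So $\ell$ is a cover, of cost $\Phi(f)/2$.

Conversely, let $\ell$ be a cover. For the vertex $v$ of a link $ee'$ with $e$ on, set $f_v=1-2\ell_e$, which is at most $-1+2\ell_{e'}$. Give the other link vertices the value $-1$, and give $v_e$ the label of the owner of $e$. Then $\Delta_e(f)\le2\ell_e$ for every $e$. Both constructions preserve integrality, which proves the first two claims.

All optimal solutions have the same value $\Delta_e^*$ of $\Delta_e$ (Zhang et al., 2017, Lemma 3.2). If the owner of $e$ has label $+1$, the values on $e$ therefore span $[1-\Delta^*_e,1]$ in every optimal solution. Moving $v_e$ within this range does not increase $\Phi$, so this range is its confidence interval. The case of label $-1$ is symmetric. ■

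On these hypergraphs, then, estimating the optimal value is the same as estimating the total squared width of the confidence intervals of the private vertices.

**Challenges Ahead.** The nodes of $G$ will be cells of $\mathbb R^d$, weighted by Gaussian measure, and the links will be translations. Labelings will correspond to nearly orthogonal directions $u$. Translating a grid along such directions is the idea behind the Ruzsa–Szemerédi graphs of Fischer et al. (2002) and Goel et al. (2012). Two further difficulties arise here.

- There are far more directions than labeled vertices, so each labeled vertex serves many directions, and a labeling switches on links that were installed for the others. We give vertex $i$ a vector $a_i$, and for direction $u$ we translate by a multiple of the projection of $a_i$ onto $u^\perp$. Under the labeling for $u$, all links from other directions then drift along $u$, which makes them cheap to cover.
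- The links installed for $u$ itself must be expensive to cover. For this, a mixture of fewer than $k$ translated Gaussians must be close to the standard Gaussian, although $d$ can be much larger than $\log k$. We use a second moment calculation, in the spirit of the soft covering lemma of Wyner (1975).

## 3. A Family of Hard Hypergraphs

This section proves the following theorem. We make no attempt to optimize the constant.

**Theorem 3.1 (Independent High and Low Values)** *Let $c=10^{-9}$, let $k$ be sufficiently large, and let $1+k^{-1/2}\le\alpha\le k^c$. There are labelings $(x^u)_{u\in U}$ with $x^u_0=-1$ and*
$$|U|\ge\exp\Big(\frac{c\ln^2k}{\ln\alpha}\Big),$$
*a number $\theta>0$, and a two-sided hypergraph $H_T$ for every $T\subseteq U$, with the following properties.*

*(a) If $u\in T$, then $\mathrm{val}_{H_T}(x^u)>\alpha\theta$.*

*(b) If $u\in U\setminus T$, then $\mathrm{val}_{H_T}(x^u)\le\theta$ and $\mathrm{cut}_{H_T}(x^u)\le\theta$.*

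*(c) With $\rho=\ln k/\ln\alpha$, each $H_T$ has $k^{O(\rho\log\rho)}$ vertices and edges.*

**Parameters.** Put $\kappa=\ln k$ and $\lambda=\ln\alpha$, and define
$$
t=\sqrt{24\lambda},\qquad\tau=\sqrt{\kappa/2},\qquad\sigma=\frac{4t}{\tau},\qquad d=\Big\lfloor\frac{\lambda}{8\sigma^4}\Big\rfloor,\qquad s=\lceil k^{2/3}\rceil .
$$
Then $\sigma^2=768\lambda/\kappa\le\frac14$ and $d=\lfloor\kappa^2/(8\cdot768^2\lambda)\rfloor$. Since $\lambda\le c\kappa$, for large $k$ we have
$$d\ge\frac{\kappa^2}{10^7\lambda}\ge\max\{64,\ \kappa,\ \lambda,\ 1/\lambda\}.\tag{2}$$
Below, $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, $Y$ has law $\gamma$, and $Z$ is a standard real Gaussian with density $\varphi$.

### 3.1. Choosing the Translations

**Lemma 3.1 (Drift and Spread)** *There is a set $U$ of at least $e^{d/64}$ unit vectors in $\mathbb R^d$, together with sets $S_u\subseteq\{1,\dots,k-1\}$ of size $s$ and vectors $z_{i,u}\in\mathbb R^d$ for $u\in U$ and $i\in S_u$, such that the following hold.*

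*(a) If $u\ne u'$ and $i\in S_u\cap S_{u'}$, then $\langle z_{i,u'},u\rangle\ge2t$.*

*(b) For every $u\in U$,*
$$\chi_u:=\frac1{s^2}\sum_{i,j\in S_u}\exp\langle z_{i,u},z_{j,u}\rangle\le\alpha .$$

**Proof:** By Hoeffding's inequality, a point of $\{\pm d^{-1/2}\}^d$ has inner product above $\frac14$ with at most an $e^{-d/32}$ fraction of this set. Greedy selection gives a set $U_0$ of at least $e^{d/32}$ unit vectors with pairwise inner products at most $\frac14$.

Draw $a_1,a_2,\dots$ independently from $\gamma$. For $u\in U_0$, let $S_u$ consist of the first $s$ indices $i$ with $\tau\le\langle a_i,u\rangle\le2\tau$. For $i\in S_u$, define
$$z_{i,u}:=\sigma\big(a_i-\langle a_i,u\rangle u\big).$$
Property (a) always holds, because
$$\langle z_{i,u'},u\rangle=\sigma\big(\langle a_i,u\rangle-\langle a_i,u'\rangle\langle u',u\rangle\big)\ge\sigma\big(\tau-\tfrac{2\tau}4\big)=2t .$$

Call $u$ *good* if $\max S_u\le k-1$ and $\chi_u\le\alpha$. We show that each of these two conditions fails with probability at most $\frac14$.

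*The indices are small.* An index qualifies for $S_u$ with probability $p\ge\varphi(\tau+1)=k^{-1/4-o(1)}$. Hence $\mathbb E[\max S_u]=s/p\le k^{11/12+o(1)}$, and Markov's inequality applies for large $k$.

*The second moment is small.* The set $S_u$ depends only on the components of the $a_i$ along $u$. So, conditioned on $S_u$, the vectors $z_{i,u}/\sigma$ for $i\in S_u$ are independent standard Gaussians in $u^\perp$.

For independent standard real Gaussians $Z,Z'$, we have $\mathbb Ee^{\sigma^2ZZ'}=(1-\sigma^4)^{-1/2}$ and $\mathbb Ee^{\sigma^2Z^2}=(1-2\sigma^2)^{-1/2}$. Also $(1-\xi)^{-1/2}\le e^\xi$ for $0\le\xi\le\frac12$. Separating the terms with $i\ne j$ from those with $i=j$ gives
$$\mathbb E\chi_u\le e^{\sigma^4d}+\frac1s\,e^{2\sigma^2d}.$$
By the choice of $d$, we have $\sigma^4d\le\lambda/8$ and $2\sigma^2d\le\lambda/(4\sigma^2)=\kappa/3072$. Therefore
$$\mathbb E\chi_u-1\le(\alpha^{1/8}-1)+k^{-0.66}\le\frac{\alpha-1}8+\frac{\alpha-1}8,$$
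where the last step uses concavity and $\alpha-1\ge k^{-1/2}$. Jensen's inequality gives $\chi_u\ge\exp\big(\|\frac1s\sum_iz_{i,u}\|^2\big)\ge1$. So Markov's inequality applies to $\chi_u-1$, and $\Pr[\chi_u>\alpha]\le\frac14$.

For some outcome, at least half of $U_0$ is good. Let $U$ be the set of good vectors. Since $d\ge64$, we have $|U|\ge\frac12e^{d/32}\ge e^{d/64}$. ■

By (2), $|U|\ge\exp(c\kappa^2/\lambda)$, as Theorem 3.1 requires. The labeling $x^u$ is $+1$ on $S_u$ and $-1$ on the rest of $L$.

### 3.2. Building the Hypergraphs

**Cells.** Let $\eta=\lambda\alpha^{-3}/8$ and $R^2=2d+4\ln(1/\eta)$. Since $\mathbb Ee^{\|Y\|^2/4}=2^{d/2}$, we have $\Pr[\|Y\|>R]\le\eta$.

Tile $\mathbb R^d$ by half-open cubes of diameter $t/2$. The cubes that meet the ball of radius $R$ about the origin are the *inner cells*. The union of all other cubes is a single *outer cell*, of measure at most $\eta$. Let $\mathcal Q$ be this finite partition, and set
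$$\Lambda=\frac{|\mathcal Q|}{\eta},\qquad\mu_Q=\lceil\Lambda\gamma(Q)\rceil,\qquad\theta=\Lambda s\,\alpha^{-3}(1+\lambda).$$

**Nodes.** For each $i\in\{1,\dots,k-1\}$ and $Q\in\mathcal Q$, create $\mu_Q$ left nodes of *type* $(i,Q)$, owned by $i$. For each $Q'\in\mathcal Q$, create $s\mu_{Q'}$ right nodes of *type* $Q'$.

**Links.** Given $T\subseteq U$, link all nodes of type $(i,Q)$ to all nodes of type $Q'$ whenever
$$(Q+z_{i,u})\cap Q'\ne\emptyset\quad\text{for some }u\in T\text{ with }i\in S_u .$$
Let $H_T$ be the two-sided hypergraph of this bipartite graph. Only the links, that is, the shared unlabeled vertices, depend on $T$.

**Lemma 3.2 (Size: Proof of Theorem 3.1(c))** *Each $H_T$ has $k^{O(\rho\log\rho)}$ vertices and edges.*

**Proof:** By (2), $\ln(1/\eta)=O(d)$ and $t=O(\sqrt d)$. The inner cells thus lie in a ball of radius $O(\sqrt d)$, whose volume is $2^{O(d)}$. Each has volume $(t/(2\sqrt d))^d$, and $\sqrt d/t=O(\rho)$. So $|\mathcal Q|$ and $\Lambda$ are at most $\exp(O(d\log\rho))=k^{O(\rho\log\rho)}$. There are at most $(k+s)(\Lambda+|\mathcal Q|)$ nodes, and the number of links is at most the square of this. ■

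### 3.3. Bounding the Optimal Values

**Lemma 3.3 (Selected Labelings are Expensive: Proof of Theorem 3.1(a))** *If $u\in T$, then $\mathrm{val}_{H_T}(x^u)\ge\Lambda s/\alpha>\alpha\theta$.*

**Proof:** Let $\ell$ be a cover for $x^u$. For $y$ in a cell $Q$, let $g_i(y)$ be the least value of $\ell$ on nodes of type $(i,Q)$, and let $h(y)$ be its least value on right nodes of type $Q$. Define $A,B\ge0$ by
$$A^2=\frac1s\sum_{i\in S_u}\mathbb E\,g_i(Y)^2,\qquad B^2=\mathbb E\,h(Y)^2 .$$
Since $\mu_Q\ge\Lambda\gamma(Q)$, the cost of $\ell$ is at least $\Lambda s(A^2+B^2)$.

The links installed for $u$ give
$$g_i(y)+h(y+z_{i,u})\ge1\qquad\text{for all }y\in\mathbb R^d\text{ and }i\in S_u.\tag{3}$$
If $i$ is uniform in $S_u$ and independent of $Y$, then the density of $Y+z_{i,u}$ with respect to $\gamma$ is
$$D(y)=\frac1s\sum_{i\in S_u}\exp\big(\langle z_{i,u},y\rangle-\tfrac12\|z_{i,u}\|^2\big).$$
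Expanding the square and using $\mathbb Ee^{\langle z,Y\rangle}=e^{\|z\|^2/2}$ gives $\mathbb E\,D(Y)^2=\chi_u\le\alpha$. We now average (3) and apply the Cauchy–Schwarz inequality:
$$1\le A+\mathbb E[h(Y)D(Y)]\le A+\sqrt\alpha\,B\le\sqrt{(1+\alpha)(A^2+B^2)} .$$
Every cover therefore costs at least $\Lambda s/(1+\alpha)\ge\Lambda s/(2\alpha)$. Lemma 2.1 gives the first claimed inequality. The second holds because $1+\lambda<e^\lambda=\alpha$. ■

**Lemma 3.4 (Other Labelings are Cheap: Proof of Theorem 3.1(b))** *If $u\in U\setminus T$, then $\mathrm{val}_{H_T}(x^u)\le\theta$ and $\mathrm{cut}_{H_T}(x^u)\le\theta$.*

**Proof:** Let $\psi:\mathbb R\to[0,1]$ be nondecreasing. We build a cover from $\psi$, and then choose $\psi$ separately for the two claims.

Left nodes that are not on get the value $0$. All remaining nodes of the outer cell get the value $1$. For $i\in S_u$ and inner cells $Q,Q'$, nodes of types $(i,Q)$ and $Q'$ get the values
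$$\ell_{(i,Q)}=1-\psi\Big(\inf_{y\in Q}\langle y,u\rangle+t\Big),\qquad\ell_{Q'}=\psi\Big(\sup_{y\in Q'}\langle y,u\rangle-t\Big).$$

*Feasibility.* Consider a link between types $(i,Q)$ and $Q'$ with $i\in S_u$. If either cell is the outer one, the constraint holds. Otherwise, there are $u'\in T$ and $y_0\in Q$ with $i\in S_{u'}$ and $y_0+z_{i,u'}\in Q'$. Since $u\notin T$, we have $u'\ne u$, and Lemma 3.1(a) gives
$$\sup_{y\in Q'}\langle y,u\rangle-t\ \ge\ \langle y_0,u\rangle+t\ \ge\ \inf_{y\in Q}\langle y,u\rangle+t .$$
As $\psi$ is nondecreasing, $\ell_{(i,Q)}+\ell_{Q'}\ge1$.

*Cost.* An inner cell $Q$ has diameter $t/2$. So for every $y\in Q$,
$$\ell_Q\le\psi(\langle y,u\rangle-t/2),\qquad\ell_{(i,Q)}\le1-\psi(\langle y,u\rangle+t/2).$$
We use $\mu_Q\le\Lambda\gamma(Q)+1$. The added ones contribute at most $2s|\mathcal Q|=2\Lambda s\eta$ to the cost, and the measure of the outer cell contributes at most another $2\Lambda s\eta$. Since $\langle Y,u\rangle$ is a standard Gaussian, the cost is at most
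$$\Lambda s\,(J_\psi+4\eta),\qquad J_\psi:=\mathbb E\,\psi(Z-t/2)^2+\mathbb E\big(1-\psi(Z+t/2)\big)^2.\tag{4}$$

*The value.* Let $p(\xi)=\varphi(\xi+t/2)$ and $q(\xi)=\varphi(\xi-t/2)$. Take $\psi=q/(p+q)$, which is the increasing function $1/(1+e^{-t\xi})$. Then
$$J_\psi=\int\frac{pq^2+qp^2}{(p+q)^2}=\int\frac{pq}{p+q}\le\frac12\int\sqrt{pq}=\frac12e^{-t^2/8}=\frac12\alpha^{-3}.$$
By Lemma 2.1 and (4), $\mathrm{val}_{H_T}(x^u)\le\Lambda s(\alpha^{-3}+8\eta)=\theta$.

*The cut.* Take $\psi$ to be the indicator of $[0,\infty)$. The cover is then $\{0,1\}$-valued, and $J_\psi=2\Pr[Z\ge t/2]\le e^{-t^2/8}$. Hence $\mathrm{cut}_{H_T}(x^u)\le\Lambda s(\alpha^{-3}+4\eta)\le\theta$. ■

This completes the proof of Theorem 3.1.

## 4. Lower Bounds for Eliminating Vertices

In this section, $c$ is the constant of Theorem 3.1 and $k$ is sufficiently large.

### 4.1. Arbitrary Data Structures

**Theorem 4.1 (Space versus Accuracy)** *For $1+k^{-1/2}\le\alpha\le k^c$, every $\alpha$-sketch for two-sided hypergraphs with $k$ labeled vertices has at least $\frac1{13}\exp(c\ln^2k/\ln\alpha)$ bits.*

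**Proof:** Choose $T\subseteq U$ uniformly at random and encode $H_T$. By Theorem 3.1, a correct estimate for $x^u$ exceeds $\alpha\theta$ exactly when $u\in T$. So each of the $|U|$ independent membership bits of $T$ can be recovered with probability at least $\frac23$.

By Fano's inequality, the string and the shared randomness together carry at least $1-h_2(1/3)>\frac1{13}$ bits of information about each membership bit, where $h_2$ is the binary entropy. By independence, they carry at least $|U|/13$ bits about $T$. The shared randomness is independent of $T$, so the string has at least this length. ■

Taking $\alpha=k^{c/(2C)}$ and using Theorem 3.1(c) gives the following.

**Corollary 4.1 (Polynomial Size Costs a Polynomial Factor)** *For every fixed $C\ge1$ and all large $k$, there is no $k^{c/(2C)}$-sketch with $k^C$ bits, even for two-sided hypergraphs with $k^{O(C\log(2C))}$ vertices and edges.*

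Since these instances have polynomial size, allowing extra factors of $\mathrm{polylog}\,|V|$ in the space or in the error does not help. At the other end of the range, Theorem 4.1 shows that a factor $1+\epsilon$ needs $k^{\Omega(\epsilon^{-1}\log k)}$ bits whenever $k^{-1/2}\le\epsilon\le1$.

### 4.2. Hypergraphs with Fewer Vertices

A hypergraph with few vertices can have exponentially many edges and arbitrary real weights, so Theorem 4.1 does not apply to it directly. We use the following result of Soma & Yoshida (2019). For $0<\epsilon<1$, every hypergraph on $n$ vertices has a reweighted subhypergraph with $O(\epsilon^{-2}n^3\log n)$ edges whose potential lies between $(1-\epsilon)\Phi(f)$ and $(1+\epsilon)\Phi(f)$ for all $f$.

**Theorem 4.2 (Many Unlabeled Vertices are Needed)** *For $1+k^{-1/2}\le\alpha\le k^{c/5}$, there is a two-sided hypergraph $H$ with $k$ labeled vertices that has the following property. Every weighted undirected hypergraph $H'$ containing $L$ and satisfying $\mathrm{val}_H(x)\le\mathrm{val}_{H'}(x)\le\alpha\,\mathrm{val}_H(x)$ for all $x$ has at least $\exp(c\ln^2k/(30\ln\alpha))$ vertices.*

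**Proof:** Apply Theorem 3.1 with $\alpha^5$ in place of $\alpha$. Suppose that every $H_T$ has such an $H'$ with at most $n$ vertices; note that $n\ge k$. Put $\beta=\min\{\alpha,2\}$. We turn $H'$ into a short description of $T$.

**(a) Sparsifying.** Apply the result of Soma and Yoshida with $\epsilon=(\beta-1)/(\beta+1)$ and rescale. The new potential lies between the old one and $\beta$ times the old one. Since $\beta-1\ge n^{-1/2}$, the number of edges is at most some $m=O(n^4\log n)$ that does not depend on $T$.

**(b) Rounding.** Round every weight up to a multiple of $\omega=(\beta-1)\theta/(2m)$. This adds at most $2m\omega$ to the potential of any feasible vector. The resulting hypergraph $H''$ has value above $\alpha^5\theta$ at $x^u$ if $u\in T$. If $u\notin T$, its value is at most $\alpha^2\theta+(\alpha-1)\theta\le\alpha^3\theta$.

**(c) Capping.** Let $\zeta=2(1-1/\beta)/n$, and let $W$ be the least multiple of $\omega$ that is at least $2\alpha^3\theta/\zeta^2$. Lower every weight above $W$ to $W$.

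We claim that the capped value at $x^u$ is at most $\alpha^3\theta$ exactly when $u\notin T$. Capping cannot increase a value, which gives one direction.

For the other, suppose that $f$ is feasible for $x^u$ and has capped potential at most $\alpha^3\theta$. Every capped edge then has $\Delta_e(f)\le\zeta$. Sort the values of $f$, which run from $-1$ to $1$. Close every gap of length at most $\zeta$ between consecutive values, and stretch the other gaps uniformly so that the values again run from $-1$ to $1$. The stretch factor is at most $(1-n\zeta/2)^{-1}=\beta$. The new vector is feasible and is constant on every capped edge. Its potential in $H''$ is thus at most $\beta^2\alpha^3\theta\le\alpha^5\theta$, so $u\notin T$.

The capped hypergraph therefore determines $T$. Each of its edges takes $n$ bits for the vertex set and $O(\log(W/\omega))=O(\log n)$ bits for the weight. The total is $O(n^5\log n)\le n^6$ bits. Hence $n^6\ge|U|\ge\exp(c\ln^2k/(5\ln\alpha))$. ■

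### 4.3. Cuts and Directed Graphs

In a directed normal graph, an arc $(v,v')$ of weight $w$ contributes $\frac w2\max\{f_v-f_{v'},0\}^2$ to the potential (Yoshida, 2016). This is the case of the directed model of Zhang et al. (2017) in which every head and every tail is a single vertex.

**Theorem 4.3 (Other Models)** *The bound of Theorem 4.1 also holds for the optimal value on weighted directed normal graphs. Moreover, for $1\le\alpha\le k^c/2$, at least $\frac1{13}\exp(c\ln^2k/\ln(2\alpha))$ bits are needed for an $\alpha$-sketch of each of the following quantities:*

*(a) $\mathrm{cut}_H(x)$ in unit-weight undirected hypergraphs;*

*(b) the minimum weight of an arc cut from the positive to the negative terminals in a directed graph;*

*(c) the least number of non-terminal vertices that separate the positive from the negative terminals in an undirected graph.***Proof:** For (a), apply Theorem 3.1 with $2\alpha$. By (1), the cut exceeds $\alpha\theta$ for $u\in T$, and it is at most $\theta$ otherwise. The proof of Theorem 4.1 now applies.

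For the other claims, form a directed graph on $L$ and the nodes of the bipartite graph of $H_T$. Add a unit-weight arc to each left node from its owner, and a unit-weight arc from each right node to vertex $0$. Direct each link from left to right and give it weight $W$.

If $W$ exceeds the number of nodes, a minimum arc cut for $x^u$ uses only unit-weight arcs. These correspond to nodes, and a set of them is a cut exactly when the nodes form a $\{0,1\}$-valued cover. This proves (b).

Now ignore the directions. A set of nodes separates the positive from the negative terminals exactly when it is such a cover. Indeed, every link with its left end on gives a path from a positive terminal to vertex $0$. Conversely, every path from a positive to a negative terminal uses such a link. This proves (c).

Finally, consider the directed potential. Given a cover $\ell$, put $f_e=1-2\ell_e$ on left nodes that are on, $f_e=-1$ on the other left nodes, and $f_{e'}=2\ell_{e'}-1$ on right nodes. No link is penalized, so the directed value is at most $\mathrm{val}_{H_T}(x^u)$ for every $W$.

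As $W\to\infty$, any limit point of the directed minimizers satisfies $f_e\le f_{e'}$ on every link. The same formulas, with $\ell_e=0$ on left nodes that are not on, turn it into a cover whose cost is half its potential. The directed value therefore converges to $\mathrm{val}_{H_T}(x^u)$. There are finitely many pairs $(T,u)$, so one finite $W$ preserves all the strict inequalities of Theorem 3.1(a). The proof of Theorem 4.1 applies again. ■

## 5. What Polynomial Size Can Achieve

The following upper bound is not new in substance. It is the ellipsoidal approximation of submodular functions (Goemans et al., 2009) in its symmetric form (Balcan et al., 2012), applied to (CP).

**Lemma 5.1 (A Square Root Factor Suffices)** *Unit-weight undirected hypergraphs with $k$ labeled vertices and at most $m$ edges have a deterministic $2\sqrt k$-sketch with $O(k^2\log(km))$ bits.*

**Proof:** For $S\subseteq L$, let $F(S)$ be the value of the labeling that is positive exactly on $S$. Then $F(\emptyset)=0$ and $F(S)=F(L\setminus S)$.

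The numbers $\Delta_e(f\vee g)$ and $\Delta_e(f\wedge g)$ are each at most $\max\{\Delta_e(f),\Delta_e(g)\}$, and their sum is at most $\Delta_e(f)+\Delta_e(g)$. So their squares sum to at most $\Delta_e(f)^2+\Delta_e(g)^2$. Applying this to two optimal solutions shows that $F$ is submodular.

Consequently, $F(S)$ is the support function at $\mathbf 1_S$ of the base polytope of $F$, and this polytope is symmetric about the origin. John's theorem gives a positive semidefinite matrix $P$ with
$$F(S)^2/k\le\mathbf 1_S^\top P\,\mathbf 1_S\le F(S)^2\qquad\text{for all }S\subseteq L .$$

We have $F(S)\le2m$, so the entries of $P$ are at most $4m^2$ in absolute value. If $F(S)>0$, then a chain of at most $m$ edges joins two opposite labels, and so $F(S)\ge2/m$.

Put $\delta=1/(km^2)$ and store each entry of $P$ within $\delta/k^2$. The quadratic form is either $0$ or at least $4\delta$, and the stored matrix gives an estimate $q$ with error at most $\delta$. Return $0$ if $q\le\delta$, and $\sqrt{k(q+\delta)}$ otherwise. The answer lies between $F(S)$ and $\sqrt{3k/2}\,F(S)$. ■

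**Remaining Gap.** Fix $C>2$ and consider unit-weight hypergraphs whose size is bounded by a sufficiently large polynomial in $k$. By Corollary 4.1 and Lemma 5.1, the best factor achievable with $k^C$ bits lies between $k^{\Omega(1/C)}$ and $2\sqrt k$. We do not know whether its exponent tends to zero as $C$ grows, nor whether $k^{O(\log k)}$ bits suffice for a constant factor.
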